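# Finite Length and Convergence of Generalized Gradient Descent for All Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2007) proved that generalized gradient descent drives a convex loss to its minimum when the set of minimizers is bounded. We remove the boundedness assumption and show that, under an angle condition satisfied by threshold gradient descent, the coefficients themselves converge along a path of finite length whenever a minimizer exists. The kernel may vary arbitrarily in time, and the loss need not be smooth or satisfy a Kurdyka–Łojasiewicz inequality. The bounds depend only on the dimension $p$ and the angle parameter $\tau$. For fixed $p\ge2$ and small $\tau$, the worst ratio of length to radius has exact order $\tau^{-2^{p-1}}$. The logarithm of the worst ratio of length to initial distance has exact order $\tau^{-2^{p-2}}$. Convergence and finite length also follow for discrete variable-metric and cyclic block algorithms.

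**Key Words:** Angle condition; Path length; Self-contracted curve; Threshold gradient descent; Variable metric.

## 1. INTRODUCTION

Path-finding methods for regression and classification return a curve of coefficient vectors along which the training loss decreases. A decreasing loss says little about the coefficients. Minimizers may be nonunique or absent, and the path may drift along a nearly flat valley. This article determines how far it can drift.

Let $L:\mathbb R^p\to\mathbb R$ be convex, with $L_*=\inf L\ge-\infty$. The main statistical example is

$$L(\beta)=\sum_{i=1}^n w_iL_i(y_i,\langle x_i,\beta\rangle),\qquad w_i>0,\tag{1.1}$$

with each $L_i(y_i,\cdot)$ convex. A generalized gradient descent (GGD) trajectory is a locally absolutely continuous solution of

$$\beta'(t)=Q(t)g(t),\qquad -g(t)\in\partial L(\beta(t)),\qquad 0\le t<T\le\infty,\tag{1.2}$$

where $g$ is measurable and the kernel $Q(t)$ is symmetric and nonnegative definite. A continuous driving measure $\nu(dt)$ reduces to (1.2) by a change of time.

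Theorem 1 of Zhang (2007) states that $L(\beta(t))$ decreases. It also gives $L(\beta(t))\to L_*$ when the minimizers form a nonempty bounded set and, for some $\gamma>0$ and $c_*\ge0$,

$$\langle g,Qg\rangle\ge c_*(t)\|g\|_\infty^\gamma,\qquad \int_0^Tc_*(t)\,dt=\infty.\tag{1.3}$$

That theorem provides no rate and does not assert convergence of $\beta(t)$.

We remove its assumption on the minimizers. We then control the path itself under the *angle condition*

$$\langle g,Qg\rangle\ge\tau\|g\|_\infty\|Qg\|_1,\qquad 0<\tau\le1.\tag{1.4}$$

Write $\ell(t)=\int_0^t\|\beta'(u)\|_1du$. Our main result is that, for every $b$ with $L(b)\le L(\beta(t))$,

$$\ell(t)\le\Lambda_1\sup_{u\le t}\|\beta(u)-b\|_1,\qquad \Lambda_1=(40p^2/\tau)^{2^{p-1}},\tag{1.5}$$

$$\|\beta(0)-b\|_1+\ell(t)\le\Lambda_2\|\beta(0)-b\|_1,\qquad \Lambda_2=\exp\big\{(320p^2/\tau)^{2^{p-2}}\big\}.\tag{1.6}$$

Neither exponent, $2^{p-1}$ or $2^{p-2}$, can be lowered.

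Section 2 discusses the angle condition. Section 3 states the convergence theorem and reduces it to an inequality for polygons, which is proved in Section 4. Section 5 constructs matching lower bounds. Section 6 treats discrete algorithms, and Section 7 contains some discussion.

Earlier results of this kind follow three approaches. The first concerns ordinary gradient flow, $Q=I$, whose paths are self-contracted: they move monotonically closer to each of their future points. Bounded self-contracted curves have finite length (Manselli and Pucci 1991; Daniilidis, David, Durand-Cartagena, and Lemenant 2015). See Stepanov and Teplitskaya (2017) for other norms and Gupta, Balakrishnan, and Ramdas (2021) for gradient descent. Trajectories satisfying (1.4) need not be self-contracted. The closest relaxation we know is due to Daniilidis, Deville, and Durand-Cartagena (2019). They proved finite length for small perturbations of self-contractedness and for bounded planar curves with a cone property, and showed that the cone property is insufficient in $\mathbb R^3$.

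The second approach permits a changing metric but requires its variation to be summable in a suitable sense (Combettes and Vũ 2014). The third permits general descent directions but assumes analyticity or a Kurdyka–Łojasiewicz (KL) inequality (Absil, Mahony, and Andrews 2005; Attouch, Bolte, and Svaiter 2013). Convex functions can violate the KL inequality (Bolte, Daniilidis, Ley, and Mazet 2010), and several classical methods can fail to converge on smooth convex functions (Bolte and Pauwels 2022). To our knowledge, convergence under convexity and (1.4) alone has not been established in general dimension. We borrow from Manselli and Pucci the idea of following the support function of the convex hull of the remaining path. Their mean-width estimate is replaced by an induction on dimension.

Throughout, $p\ge2$. Lengths, distances, and Lipschitz constants refer to the $\ell_1$ norm unless otherwise indicated. Relations involving time derivatives hold almost everywhere.

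## 2. THE ANGLE CONDITION

For suitably bounded kernels, (1.4) is already a consequence of (1.3). Suppose $\gamma=2$ and $\lambda_{\max}(Q(t))\le\kappa c_*(t)$. Since $\|Qg\|_1^2\le p\lambda_{\max}(Q)\langle g,Qg\rangle$,

$$\|g\|_\infty^2\|Qg\|_1^2\le p\kappa\langle g,Qg\rangle^2.$$

Thus (1.4) holds with $\tau=(p\kappa)^{-1/2}$.

This covers every positive definite kernel with bounded condition number, however irregular in time. It also covers every $0$–$1$ diagonal selector that includes a variable with the largest absolute gradient. The selectors of threshold gradient descent (Friedman and Popescu 2004) and nested threshold gradient descent (Zhang 2007) are of this type.

Convergence of the path does require some condition beyond (1.3).

**Example 1.** Let $L(\beta)=\beta_1^2/2+(|\beta_2|-1)_+^2$ and $\beta(t)=(e^{-t},\sin t)$. Then (1.2) holds with

$$Q=\beta'(\beta')^{\top}/\langle g,\beta'\rangle,\tag{2.1}$$

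and $\langle g,Qg\rangle=\|g\|_\infty^2$. The minimizers form a bounded set, so Zhang's theorem applies. Nevertheless, $\beta(t)$ has no limit.

## 3. CONVERGENCE AND LENGTH OF CONTINUOUS GGD

**Theorem 1.** *Let $L$ be convex and let $\beta$ satisfy (1.2).*

*(i) The loss $L(\beta(t))$ is nonincreasing. Suppose (1.3) holds, and either $L$ has the form (1.1) or (1.4) holds. Then $L(\beta(t))\to L_*$ as $t\to T-$.*

*(ii) Under (1.4), the bounds (1.5) and (1.6) hold whenever $L(b)\le L(\beta(t))$.*

*(iii) If (1.4) holds and $L$ has a minimizer, then the trajectory has finite length and converges. Under (1.3), its limit is a minimizer.*

*(iv) If (1.3) and (1.4) hold with $\gamma>1$, then for every $b\in\mathbb R^p$,*

$$L(\beta(t))-L(b)\le\left\{\frac{\Lambda_2^\gamma\|\beta(0)-b\|_1^\gamma}{(\gamma-1)\int_0^tc_*(u)\,du}\right\}^{1/(\gamma-1)}.$$

**Remark.** For $\gamma=2$ and $c_*=1$, part (iv) gives the rate $\Lambda_2^2\|\beta(0)-b\|_1^2/t$. The constant does not depend on the loss, the design, or the size of the level sets. The new content is in parts (ii)–(iv). For losses (1.1), part (i) uses the principle that vanishing gradients force convergence to the infimum, which Dudík, Schapire, and Telgarsky (2022) studied in greater generality. We include a direct argument.

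The proof rests on the following inequality.

**Proposition 1.** *Let $z_0,\dots,z_{N-1}\in\mathbb R^p$ and $0<\alpha\le1$. Put*

$$K_k=\operatorname{conv}\{0,z_k,\dots,z_{N-1}\},\qquad K_N=\{0\},\qquad \delta_k=\operatorname{dist}(z_k,K_{k+1}).$$

*(a) If $\|z_k\|_1\le1$ for all $k$ and $\sum_{k\ge1}\|z_k-z_{k-1}\|_1\le\ell$, then*

$$\sum_k\delta_k\le\alpha\max\big\{\ell,\ (40p^2/\alpha)^{2^{p-1}}\big\}.$$

*(b) Suppose $1\le s_0\le\dots\le s_{N-1}\le S$, $\|z_0\|_1\le s_0$, and $\|z_k-z_{k-1}\|_1\le s_k-s_{k-1}$. Then*

$$\sum_k\frac{\delta_k}{s_k}\le4\alpha\max\big\{2\log S,\ (40p^2/\alpha)^{2^{p-2}}\big\}.$$

**Proof of Theorem 1.** The function $L\circ\beta$ is locally absolutely continuous. By the subgradient inequality, $u\mapsto L(\beta(u))+\langle g(t),\beta(u)\rangle$ is minimized at $u=t$. Therefore

$$(L\circ\beta)'=-\langle g,Qg\rangle\le0.\tag{3.1}$$

*Parts (ii) and (iii).* Fix $t$ and $b$ as in (ii). For $u<t$ and $h>0$, define

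$$\rho_h(u)=\frac{L(\beta(u))-L(\beta(\min\{u+h,t\}))}{\|g(u)\|_\infty},$$

with $\rho_h(u)=0$ if $g(u)=0$. By the subgradient inequality, $\rho_h(u)$ is at most the distance from $\beta(u)$ to the convex set $\{L\le L(\beta(\min\{u+h,t\}))\}$. This set contains $b$ and every $\beta(u')$ with $u+h\le u'\le t$.

By (3.1) and (1.4), $\lim_{h\downarrow0}\rho_h(u)/h\ge\tau\|\beta'(u)\|_1$ almost everywhere. For a positive continuous weight $W$, Fatou's lemma gives

$$\tau\int_0^tW\|\beta'\|_1\,du\le\liminf_{h\downarrow0}\frac1h\int_0^h\ \sum_{k\ge0:\,a+kh<t}(W\rho_h)(a+kh)\,da.\tag{3.2}$$

Let $R=\sup_{u\le t}\|\beta(u)-b\|_1$, which we may assume positive. Take $W=1/R$, and bound the sum in (3.2) by applying Proposition 1(a) to $z_k=\{\beta(a+kh)-b\}/R$. This yields

$$\tau\ell(t)/R\le\alpha\max\big\{\ell(t)/R,\ (40p^2/\alpha)^{2^{p-1}}\big\}.$$

For $\alpha<\tau$, the second entry of the maximum must be the larger one. Letting $\alpha\uparrow\tau$ proves (1.5).

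Next take $r>\|\beta(0)-b\|_1$, $s(u)=1+\ell(u)/r$, and $W=1/(rs)$. Apply Proposition 1(b) with $z_k=\{\beta(a+kh)-b\}/r$ and $s_k=s(a+kh)$. Then

$$\tau\log s(t)\le4\alpha\max\big\{2\log s(t),\ (40p^2/\alpha)^{2^{p-2}}\big\}.$$

Letting $\alpha\uparrow\tau/8$ and $r\downarrow\|\beta(0)-b\|_1$ proves (1.6). If $b$ is a minimizer, (1.6) holds for all $t$, which gives finite length and convergence. The last assertion of (iii) will follow from (i).

*Part (iv), and part (i) under (1.4).* Put $D(u)=L(\beta(u))-L(b)$. While $D>0$, convexity and (1.6) give $D\le\|g\|_\infty\Lambda_2\|\beta(0)-b\|_1$. Hence

$$-D'\ge c_*D^\gamma/\{\Lambda_2\|\beta(0)-b\|_1\}^\gamma.$$

Integration proves (iv). For every $\gamma>0$, the same inequality prevents $D$ from staying above a positive constant. As $b$ is arbitrary, $L(\beta(t))\to L_*$.

*Part (i) under (1.1).* Suppose $L(\beta(t))\ge L(b)+\epsilon$ for some $b$, some $\epsilon>0$, and all $t$. By (1.3) and (3.1), there are times $t_k$ with $g(t_k)\to0$. Write $u_{ki}=\langle x_i,\beta(t_k)\rangle$ and $-g(t_k)=\sum_ia_{ki}x_i$, where $a_{ki}$ is a subgradient of $w_iL_i(y_i,\cdot)$ at $u_{ki}$. Along a subsequence, $u_{ki}\to u_i\in[-\infty,\infty]$.

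The vectors $a_k$ are bounded. Otherwise a subsequence with $\|a_k\|_1\to\infty$ has $a_k/\|a_k\|_1\to\hat a\ne0$ and $\sum_i\hat a_ix_i=0$. Each $\hat a_i\ne0$ forces $\hat a_iu_{ki}\to+\infty$, contradicting $\sum_i\hat a_iu_{ki}=0$.

We may thus assume $a_k\to a$, with $\sum_ia_ix_i=0$. Convexity gives

$$\epsilon\le\sum_i(a_{ki}-a_i)(u_{ki}-\langle x_i,b\rangle).$$

Terms with finite $u_i$ tend to zero. If $u_i=+\infty$, monotonicity of subgradients gives $a_{ki}\le a_i$, so the term is eventually nonpositive. The case $u_i=-\infty$ is symmetric. This is a contradiction. $\square$

## 4. AN INEQUALITY FOR POLYGONS

The distances in Proposition 1 are maxima of concave functions over a cube. We compare each maximum with the maximum over the walls of a grid. The walls have one dimension fewer, and each such reduction costs one square root.

### 4.1 COMPARISON WITH A GRID

Fix $\ell>0$ and let $\Omega_m=[-1,1]^m$. An *$(m,c)$-system* consists of

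- continuous convex functions $H_0\ge\dots\ge H_N\ge0$ on $\Omega_m$, with $\min H_0\le c$;
- points $\xi_0,\dots,\xi_{N-1}$ in the unit $\ell_1$ ball of $\mathbb R^m$, forming a polygon of length at most $\ell$.

For a nonempty closed set $B\subset\Omega_m$, define

$$F_k^B(\xi)=\max_{u\in B}\{\langle u,\xi\rangle-H_k(u)\},\qquad I(B)=\sum_{k<N}\{F_{k+1}^B(\xi_k)-F_k^B(\xi_k)\}.$$

Every summand is nonnegative. Let $J_m(c)$ be the supremum of $I(\Omega_m)$ over all $(m,c)$-systems. For $m=0$ the sum telescopes, so $J_0(c)\le c$.

A system is *contracting* if its indices $0,\dots,N-1$ split into consecutive blocks with two properties. The polygon within each block has length at most one, and $H_{k+1}\le H_k/4$ whenever $k$ ends a block other than the last. Let $J_m^\circ(c)$ be the supremum over contracting systems.

**Lemma 1.** *Let $U\subset\Omega_m$ be closed and convex, and let $\Gamma\subset U$ be closed and nonempty. Suppose every segment in $U$ of $\ell_\infty$ length greater than $\epsilon$ meets $\Gamma$. Then $e_k=F_k^U-F_k^\Gamma$ is nonnegative and $\epsilon$-Lipschitz. If all $e_k\le E$ on the unit ball, then*

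$$I(U)\le I(\Gamma)+E+\epsilon\ell.\tag{4.1}$$

**Proof.** Fix $\xi$. Let $u$ and $u'$ maximize $\langle\cdot,\xi\rangle-H_k$ over $U$ and $\Gamma$, respectively. Let $u''$ be the first point of $\Gamma$ on the segment from $u$ to $u'$. Then $\|u-u''\|_\infty\le\epsilon$. By concavity, $u''$ is also a maximizer over $\Gamma$.

Both $F_k^U$ and $F_k^\Gamma$ are convex and Lipschitz. Wherever both are differentiable, their gradients are $u$ and $u''$. Thus $\|\nabla e_k\|_\infty\le\epsilon$ almost everywhere, and $e_k$ is $\epsilon$-Lipschitz. Summation by parts gives

$$I(U)-I(\Gamma)=e_N(\xi_{N-1})-e_0(\xi_0)+\sum_{k=1}^{N-1}\{e_k(\xi_{k-1})-e_k(\xi_k)\},$$

which implies (4.1). $\square$

**Lemma 2.** *For $m\ge1$ and $0<\epsilon\le1$,*

$$c+J_m(c)\le\epsilon\ell+\frac{5m}{\epsilon}\{c+2+J_{m-1}(c+2)\}.$$

*The same inequality holds for $J^\circ$.*

**Proof.** Let $u^*$ minimize $H_0$. Let $\Gamma$ be the union of the nonempty slices

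$$\{u\in\Omega_m:u_j=u_j^*+i\epsilon\},\qquad 1\le j\le m,\quad i\in\mathbb Z.$$

There are at most $3m/\epsilon$ slices. Since $u^*\in\Gamma$, on the unit ball we have

$$-c-1\le F_k^\Gamma\le F_k^{\Omega_m}\le1.\tag{4.2}$$

Lemma 1 gives $I(\Omega_m)\le I(\Gamma)+c+2+\epsilon\ell$.

Assign each $k$ to a slice $B$ with $F_{k+1}^B(\xi_k)=F_{k+1}^\Gamma(\xi_k)$. The $k$th summand of $I(\Gamma)$ is then at most that of $I(B)$. By (4.2), the first index $k$ assigned to $B$ contributes at most $c+2$ to $I(\Gamma)$, and $\min_BH_{k+1}\le c+2$.

Restrict $H_{k+1},H_{k+2},\dots$ to $B$, and delete the fixed coordinate from $\xi_{k+1},\xi_{k+2},\dots$. That coordinate cancels in each summand. The result is an $(m-1,c+2)$-system, which is contracting if the original system is. Hence the later indices assigned to $B$ contribute at most $J_{m-1}(c+2)$, or $J^\circ_{m-1}(c+2)$ in the contracting case. Sum over the slices and use $3m/\epsilon+2\le5m/\epsilon$. $\square$

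### 4.2 CONTRACTING SYSTEMS IN ONE DIMENSION

For contracting systems, the induction can start one dimension higher.

**Lemma 3.** *For every $\ell$, we have $J_1^\circ(c)\le7(c+2)+12$.*

**Proof.** Let block $i\ge0$ consist of the indices $k_i\le k<k_{i+1}$. Let $u^*$ minimize $H_0$, and let $u_k$ attain $F_{k+1}^{\Omega_1}(\xi_k)$. Define

$$U_i=\operatorname{conv}\big(\{u^*\}\cup\{u_k:k<k_i\}\big),\qquad \mu_i=|U_{i+1}|-|U_i|,\qquad \eta_i=\max_{U_i}H_{k_i}.$$

Then $\sum_i\mu_i\le2$ and $\eta_0\le c$. All sums over $i$ run over the blocks.

Suppose $k$ belongs to a nonfinal block $i$, and let $u'$ be the point of $U_i$ nearest to $u_k$. Maximality of $u_k$ gives $H_{k+1}(u_k)\le H_{k+1}(u')+\mu_i$. If $k$ ends the block, this is at most $\eta_i/4+\mu_i$. Otherwise $H_{k_{i+1}}(u_k)\le(\eta_i+\mu_i)/4$. By convexity, $\eta_{i+1}\le\eta_i/4+\mu_i$, so

$$\sum_i\eta_i\le\tfrac43(c+2).\tag{4.3}$$

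For block $i$, build a finite set $\Gamma_i\subset U_i$ starting from $u^*$. For each $1\le j\le i$, divide each of the at most two components of $U_j\setminus U_{j-1}$ into $2^{i-j}$ equal intervals, and include their endpoints farther from $u^*$. The gaps left by $\Gamma_i$ in $U_{i+1}$ have length at most

$$\epsilon_i=\mu_i+\sum_{j=1}^i2^{j-i}\mu_{j-1},\qquad\text{where}\quad\sum_i\epsilon_i\le6.$$

Since $H_{k_i}\le4^{j-i}\eta_j$ on $U_j$,

$$S_i:=\sum_{u\in\Gamma_i}H_{k_i}(u)\le2\sum_{j=0}^i2^{j-i}\eta_j,\qquad\text{so}\quad\sum_iS_i\le4\sum_i\eta_i.$$

Within block $i$, replacing $\Omega_1$ by $U_{i+1}$ can only increase the summands, because $u_k\in U_{i+1}$. The summands for $\Gamma_i$ total at most $S_i$, since each is bounded by $\sum_{u\in\Gamma_i}\{H_k(u)-H_{k+1}(u)\}$. Moving a maximizer to the nearest point of $\Gamma_i$ shows that

$$F_k^{U_{i+1}}-F_k^{\Gamma_i}\le\epsilon_i+\eta_i\quad\text{on }[-1,1],\qquad k\ge k_i.$$

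Apply Lemma 1 to this block, whose length is at most one. Its contribution to $I(\Omega_1)$ is at most $S_i+\eta_i+2\epsilon_i$. Summing and using (4.3) gives $I(\Omega_1)\le\frac{20}3(c+2)+12$. $\square$

### 4.3 PROOF OF PROPOSITION 1

In case (a), put $\lambda_k=1$. In case (b), let $\lambda_k$ be the least power of $4$ exceeding $s_k$, so that $s_k<\lambda_k\le4s_k$. Define

$$\xi_k=z_k/\lambda_k,\qquad H_k(u)=\lambda_k^{-1}\max_{z\in K_k}\langle u,z\rangle,\qquad H_N=0.$$

The functions $H_k$ are convex, nonnegative, and nonincreasing in $k$. Also $\|\xi_k\|_1\le1$.

In case (b), the runs on which $\lambda_k$ is constant make the system contracting. There are at most $\log_4S$ changes of $\lambda_k$, so the polygon $(\xi_k)$ has length at most

$$\sum_{k\ge1}(s_k-s_{k-1})/s_k+\log_4S\le2\log S.$$

In either case, we may therefore take the parameter $\ell$ of Section 4.1 to be the maximum appearing in the asserted bound.

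By norm duality,

$$\delta_k=\max_{u\in\Omega_p}\Big\{\langle u,z_k\rangle-\max_{z\in K_{k+1}}\langle u,z\rangle\Big\}.$$

If $\delta_k>0$, homogeneity places a maximizer on one of the $2p$ facets $B$ of $\Omega_p$. Assign $k$ to that facet. Then

$$F_k^B(\xi_k)\le0<\delta_k/\lambda_k\le F_{k+1}^B(\xi_k)\le1,\qquad\min_BH_{k+1}\le1.$$

As in Lemma 2, the first index assigned to $B$ contributes at most one, and the later ones are controlled by a $(p-1,1)$-system. Consequently,

$$\sum_k\delta_k/\lambda_k\le2p\{1+J_{p-1}(1)\}.\tag{4.4}$$

Here and below, $J$ is replaced by $J^\circ$ in case (b).

For $0\le m\le p-1$, put

$$c_m=2(p-m)-1,\qquad A_m=c_m+J_m(c_m),\qquad a_m=20p\Big(\frac{\alpha}{40p^2}\Big)^{2^{p-1-m}}.$$

Then $a_m\le1$ and $a_m^2=20pa_{m-1}$. If $A_{m-1}\le a_{m-1}\ell$, Lemma 2 with $\epsilon=a_m/2$ gives

$$A_m\le a_m\ell/2+10pa_{m-1}\ell/a_m=a_m\ell.$$

In case (a), the induction starts from $A_0\le4p\le a_0\ell$. In case (b), Lemma 3 starts it from $A_1\le16p+2\le20p\le a_1\ell$.

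Thus the right side of (4.4) is at most $2pa_{p-1}\ell=\alpha\ell$. This proves (a), and $\lambda_k\le4s_k$ gives (b). $\square$

## 5. SHARPNESS OF THE EXPONENTS

**Theorem 2.** *Let $p\ge2$ and $0<\tau\le1/12$. For each inequality below, there are a weighted hinge loss of the form (1.1), minimized at $b=0$, and a nonconstant piecewise linear GGD trajectory for which the inequality holds at some time $t$:*

$$\ell(t)\ge(12\tau)^{-2^{p-1}}\sup_{u\le t}\|\beta(u)\|_1,\tag{5.1}$$

$$\|\beta(t)\|_1\ge\exp\big\{(12\tau)^{-2^{p-2}}\big\}\|\beta(0)\|_1.\tag{5.2}$$

*Both trajectories satisfy (1.4), and (1.3) with $\gamma=2$, $c_*=1$, and $T=\infty$.*

We first construct curves together with supporting normals. A *$\sigma$-curve* is a pair $(z,v)$ on a compact interval with the following properties. The curve $z$ is $5$-Lipschitz. The function $v$ is piecewise Lipschitz with finitely many pieces, has first coordinate $1$, and satisfies $\|v\|_\infty=1$. Finally, for some $w>0$ and all $u\ge s$,

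$$\langle v(s),z(u)-z(s)\rangle\ge\sigma\min(u-s,w),\qquad\langle v(s),z(s)\rangle\le-w.\tag{5.3}$$

A small oscillation in one additional coordinate replaces $2\sigma$ by its square root.

**Lemma 4.** *Let $(z,v)$ be a $\sigma$-curve in $\mathbb R^m$ on $[0,S]$, with $0<\sigma\le1/2$, and put $\theta=\sqrt{\sigma/2}$. There is a $\theta$-curve $(Z,V)$ in $\mathbb R^{m+1}$ on $[0,2S]$ such that $Z(s)$ is uniformly as close as desired to $(z(s/2),0)$. Its last coordinate is piecewise linear with slopes $\pm1$.*

**Proof.** Take a small $h\in(0,w/2]$. Let $y$ be the triangular wave with range $[-h/2,h/2]$ and slope $(-1)^j$ on $[jh,(j+1)h]$. Put $E_j=[jh-\theta h/2,jh)$. Let $A(0)=0$, with $A'=2\theta$ on $\bigcup_jE_j$ and $A'=0$ elsewhere. Then

$$-\theta^2h\le A(s)-\theta^2s\le0.\tag{5.4}$$

Set $\zeta(s)=(-1)^j\theta$ on $P_j=[jh-\theta h/2,(j+1)h-\theta h/2)$. With $\mathbf e$ the first coordinate vector, define

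$$Z(s)=\Big(z(s/2)+\Big\{A(s)-\theta^2s+\frac{y(s)^2}{2h}\Big\}\mathbf e,\ y(s)\Big),\qquad V(s)=\Big(v(s/2),\ \zeta(s)-\frac{y(s)}h\Big).$$

Since $\theta\le1/2$, the speed of $Z$ is at most $5/2+1+1/2+1=5$, and $\|V\|_\infty=1$. Moreover, $\|Z(s)-(z(s/2),0)\|_1\le h$, so $\langle V,Z\rangle\le-w/2$.

Fix $s\in P_j$ and $u\ge s$, and let $\Delta$ denote an increment from $s$ to $u$. By (5.3) and direct expansion,

$$\langle V(s),\Delta Z\rangle\ge\big[\theta^2\min(u-s,2h)+\Delta A-\theta^2(u-s)\big]+\frac{(\Delta y)^2}{2h}+\zeta(s)\Delta y.\tag{5.5}$$

Suppose $u\le(j+1)h$. Then $u-s\le2h$, and the bracket equals $\Delta A$. On $[s,u]$ we have $A'+\zeta(s)y'\ge\theta$. Thus (5.5) is at least $\theta(u-s)$.

Suppose instead that $u>(j+1)h$. Then $[s,u]$ contains $E_{j+1}$, so $\Delta A\ge\theta^2h$. The bracket is at least $\theta^2h$, by this fact if $u-s\le2h$ and by (5.4) otherwise. The last two terms of (5.5) sum to at least $-\theta^2h/2$. Thus (5.5) is at least $\theta^2h/2$.

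Hence $(Z,V)$ satisfies (5.3) with $\theta$ and $\theta h/2$ in place of $\sigma$ and $w$. $\square$

**Proof of Theorem 2.** For (5.1), set $2\sigma=(12\tau)^{2^{p-1}}$. Start in $\mathbb R$ with $z(s)=\sigma s-2$ and $v(s)=1$ on $[0,1/\sigma]$. Applying Lemma 4 a total of $p-1$ times gives a $6\tau$-curve in $\mathbb R^p$ of norm at most $3$. Its last coordinate has total variation at least $2/\sigma=4(12\tau)^{-2^{p-1}}$.

For (5.2), set $M=(12\tau)^{-2^{p-2}}$ and $\sigma=1/(2M)$. Start in $\mathbb R^2$ with

$$z(s)=(\sigma s\log s-1,\ s),\qquad v(s)=(1,-\sigma\log s),\qquad1\le s\le e^{2M}.$$

This is a $\sigma$-curve, because $\langle v(s),z(u)\rangle=\sigma u\log(u/s)-1$ and $u\log(u/s)\ge u-s$. Shift its parameter interval and apply Lemma 4 a total of $p-2$ times. We obtain a $6\tau$-curve with initial norm at most $9/4$ and final norm at least $e^{2M}-1/4$. Their ratio exceeds $e^M$, since $M\ge1$.

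It remains to convert a $6\tau$-curve $(z,v)$ into a GGD trajectory. Choose a fine partition $s_0<\dots<s_N$ containing the breakpoints of $v$ and of the last coordinate of $z$. Put $z_k=z(s_k)$ and $v_k=v(s_{k+1}-)$. By (5.3),

$$\langle v_k,x-z_{k+1}\rangle\ge0\quad\text{for }x\in\operatorname{conv}\{0,z_{k+1},\dots,z_N\}.\tag{5.6}$$

Uniformly in $k$ as the mesh tends to zero,

$$\langle v_k,z_{k+1}-z_k\rangle\ge\{6\tau-o(1)\}(s_{k+1}-s_k)>\tau\|z_{k+1}-z_k\|_1.\tag{5.7}$$

Fix a partition satisfying (5.7). For small $\omega>0$, define

$$L(\beta)=\sum_{k<N}\omega^k\big(\langle v_k,z_{k+1}-\beta\rangle\big)_+.$$

By (5.6), $L(0)=L(z_N)=0$. On the open edge from $z_k$ to $z_{k+1}$, all earlier terms vanish and the $k$th term is positive. We can therefore choose a piecewise constant negative subgradient $g=\omega^k\{v_k+O(\omega)\}$ there. For sufficiently small $\omega$, (5.7) gives the angle condition on every edge.

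Traverse the polygon at the speed for which $\langle g,\beta'\rangle=\|g\|_\infty^2$, using the kernel (2.1). After reaching $z_N$, remain there with $g=0$. The polygon retains the endpoints, norm bound, and last-coordinate variation of the curve. This proves (5.1) and (5.2). $\square$

## 6. DISCRETE ALGORITHMS

Proposition 1 applies directly to iterations. Condition (a) below is the descent condition that Absil et al. (2005) used for analytic functions. Condition (b) is the one that Attouch et al. (2013) used for KL functions. Convexity can replace those regularity assumptions.

**Theorem 3.** *Let $L:\mathbb R^p\to(-\infty,\infty]$ be lower semicontinuous and convex. Let $(\beta_k)$ be a sequence with $L(\beta_0)<\infty$, and put $d_k=\|\beta_{k+1}-\beta_k\|_1$.*

*(a) Suppose $-g_k\in\partial L(\beta_k)$, $d_k=0$ whenever $g_k=0$, and, for some $0<\tau\le1$,*

$$L(\beta_k)-L(\beta_{k+1})\ge\tau\|g_k\|_\infty d_k.$$

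*Then (1.5) and (1.6) hold for the polygon $\beta_0,\dots,\beta_N$ whenever $L(b)\le L(\beta_N)$.*

*(b) Suppose $L$ has a minimizer and, for some $a,a'>0$,*

$$L(\beta_k)-L(\beta_{k+1})\ge ad_k^2,\qquad\|v_{k+1}\|_\infty\le a'd_k\ \text{ for some }v_{k+1}\in\partial L(\beta_{k+1}).$$

*Then $\sum_kd_k<\infty$, and $\beta_k$ converges to a minimizer.*

**Proof.** For (a), take $z_k=\beta_k-b$ for $k<N$. Convexity gives $\delta_k\ge\tau d_k$. With $r>\|z_0\|_1$ and $s_k=r+\sum_{j<k}d_j$, it follows that

$$\sum_{k<N}\delta_k\ge\tau\sum_{k<N}d_k,\qquad\sum_{k<N}\delta_k/s_k\ge\tau\log(s_N/r).$$

Rescale and apply Proposition 1 as in the proof of Theorem 1.

For (b), if some $d_k=0$, then $\beta_{k+1}$ is a minimizer and the sequence stays there. Otherwise, let $b$ be a minimizer, $z_k=\beta_k-b$, and $s_k=1+\|z_0\|_1+\sum_{j<k}d_j$. Put $\theta=a/a'$. For $k\ge1$, convexity gives

$$\delta_k\ge\theta d_k^2/d_{k-1}\ge\theta(2d_k-d_{k-1}),$$

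where the second step is the usual one in KL arguments. Since $s_k$ increases,

$$\sum_{k<N}\frac{\delta_k}{s_k}\ge\theta\Big(\sum_{k=1}^{N-1}\frac{d_k}{s_k}-1\Big)\ge\theta\{\log(s_N/s_1)-1\}.$$

Proposition 1(b), with $S=s_N$ and $\alpha<\min(1,\theta/8)$, bounds $s_N$ independently of $N$. Thus $\beta_k$ converges and $v_k\to0$. Finally, $L(\beta_k)-L(b)\le\langle v_k,\beta_k-b\rangle\to0$. By lower semicontinuity, the limit is a minimizer. $\square$

**Example 2.** Suppose $\nabla L$ is $M$-Lipschitz in the Euclidean norm. Consider $\beta_{k+1}=\beta_k+\Delta Q_kg_k$, with $\Delta M\lambda_{\max}(Q_k)\le1$. Each step lowers the loss by at least $\Delta\langle g_k,Q_kg_k\rangle/2$, so (1.4) implies condition (a) with $\tau/2$. In particular, discrete threshold gradient descent with any threshold and $0<\Delta\le1/M$ converges whenever a minimizer exists. The limit is a minimizer because $\sum_k\|g_k\|_\infty^2<\infty$.

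**Example 3.** Let $L=f+\psi$ have a minimizer, where $f$ is convex with $M$-Lipschitz gradient and $\psi$ is a proper, lower semicontinuous convex penalty. Consider

$$\beta_{k+1}=\arg\min_\beta\Big\{\psi(\beta)+\langle\nabla f(\beta_k),\beta\rangle+\tfrac12\langle\beta-\beta_k,A_k(\beta-\beta_k)\rangle\Big\},$$

with arbitrary symmetric matrices $MI\preceq A_k\preceq M'I$. The loss decreases by at least $M\|\beta_{k+1}-\beta_k\|_2^2/2$, and

$$\nabla f(\beta_{k+1})-\nabla f(\beta_k)-A_k(\beta_{k+1}-\beta_k)\in\partial L(\beta_{k+1}).$$

Thus condition (b) holds, with no restriction on the variation of $A_k$.

If $\psi$ is block separable, the same two estimates apply block by block to cyclic proximal gradient descent with step $1/M$. Taking a full cycle as one iteration, that method also converges to a minimizer along a path of finite length.

## 7. DISCUSSION

In finite dimension, convexity and a uniform angle condition are enough to make a descent path converge whenever a minimizer exists. No account of the switching pattern of the selector is needed. This matters for threshold gradient descent, whose selector can oscillate ever faster as the step size vanishes (Zhang 2007, Example 1).

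The constants are very large, and Theorem 2 shows that they must be. For fixed $\tau<1/12$, the best constant in (1.5) grows doubly exponentially in $p$, and the best constant in (1.6) grows triply exponentially. These are worst cases over all admissible kernels, so particular selectors may admit much smaller bounds. We have not determined whether the factor $p^2$ in (1.5) and (1.6) can be removed, or what the best constant is in Theorem 1(iv).
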